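# Learning Coefficients in Mixture Models with Arbitrary Analytic Components

Claude

*Autonomous unpublished manuscript*

## Abstract

The learning coefficient (real log canonical threshold) is the coefficient of $\log n$ in the Bayesian free energy. For a mixture of $H$ binomial distributions with a constant mixing ratio, Kurumadani [9] obtained the value $(H+1)/4$ from a linear independence condition on derivatives. That condition fails for Student $t$ and von Mises–Fisher components, for regressions with unknown variance, and for many other families.

This paper removes the condition. For every analytic component family with $d$ parameters, almost every true parameter, and every mixing ratio, the threshold at the point where the components merge is
$$\lambda=\sigma H+O\big(H^{g/(g+1)}\big).$$
The order of the second term is exact when $g\ge1$. The slope $\sigma$ and the integer $g\le d-1$ are determined by the linear relations among the derivatives of one component. The slope is rational, takes finitely many values for each $d$, and is either $0$ or at least $1/4$. For two-parameter families with identifiable mixtures, we find $\lambda$ and its multiplicity exactly.

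## 1. Introduction

### 1.1 Definitions and Assumptions

Let $\tilde p(x|\theta)$ be a nonconstant family of positive probability densities, with $\theta$ in a connected open set $U\subset\mathbb R^d$. Given constants $T_1,\dots,T_H>0$ with sum $1$, we study the model
$$p(x|\theta_1,\dots,\theta_H)=\sum_{i=1}^H T_i\,\tilde p(x|\theta_i).$$
The true distribution is $q=\tilde p(\cdot|\theta_*)$. It is realized at $O=(\theta_*,\dots,\theta_*)$, and we write $K=\int q\log(q/p)\,dx$. Section 3 treats unknown mixing ratios and true distributions with several components. The notation $A\asymp B$ means that each side is at most a constant times the other.

**Assumption 1.** Near each $\theta_*\in U$, the map $\theta\mapsto\tilde p(\cdot|\theta)/q$ is analytic with values in $L^4(q)$, and $q/\tilde p(\cdot|\theta)$ is bounded in $L^2(q)$.

This is assumed throughout. It holds for exponential families on open sets of natural parameters and for Student $t$ families.

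Let $V$ be the space of analytic functions $u_\psi(\theta)=\int\psi(x)\tilde p(x|\theta)\,dx$ with $\psi$ bounded. Let $\bar V$ consist of the analytic germs at $\theta_*$ that agree, to each finite order, with some member of $V$. Put
$$\Psi_u=\sum_{i=1}^H T_i\{u(\theta_i)-u(\theta_*)\}.$$

**Lemma 1.1.** There are $u_1,\dots,u_m\in V$ such that $K\asymp K_0:=\sum_l\Psi_{u_l}^2$ near $O$. For every $u\in\bar V$, the germ $\Psi_u$ lies in the ideal generated by the $\Psi_{u_l}$. Both statements also hold when $T$ varies near a given value.

The proof is in the Appendix.

### 1.2 The Learning Coefficient

Since $K_0$ is analytic, there are a rational number $\lambda>0$ and an integer $\mathfrak m\ge1$ such that, in every small neighborhood of $O$,
$$\operatorname{Vol}\{K\le\varepsilon^2\}\asymp\varepsilon^{2\lambda}(\log 1/\varepsilon)^{\mathfrak m-1}\qquad(\varepsilon\to0).\tag{1.1}$$
These are the **real log canonical threshold** at $O$ and its **multiplicity** [17, Chapter 7]. We always have $\lambda\le dH/2$.

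Take a compact parameter set and a prior that is positive at $O$. If $O$ is the only realizing parameter, then $\lambda$ is the **learning coefficient** of the model. This is the case whenever finite mixtures of the family are identifiable. Otherwise $\lambda$ is an upper bound for the learning coefficient. Under the conditions of [17], the learning coefficient is the coefficient of $\log n$ in the expected free energy and of $1/n$ in the expected generalization loss.

### 1.3 Learning Coefficients under Linear Independence

Yamazaki and Watanabe [18] gave upper bounds for general mixtures. Aoyagi [1] studied normal mixtures with known variance through Vandermonde matrix type singularities.

Under strong identifiability in the sense of Chen [4], each surplus component that merges with a true one costs $d/4$. This cost underlies the threshold $d/2$ for Dirichlet priors found by Rousseau and Mengersen [15]. For $d=1$ it is the slope in the formula $(H+1)/4$ of [9].

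Kurumadani later treated nonsingular points of the realizing set under a similar independence condition [10]. Upper bounds at certain singular points are given in [11].

### 1.4 Families without Linear Independence

Ho and Nguyen [7] showed that the heat equation slows parameter estimation in normal mixtures, and Zhang and Zhang [19] found the exact order of the resulting cancellation. Le, Bariletto, Rinaldo and Ho [12] showed that differential equations in the parameter obstruct identifiability of infinite mixtures for many kernels, including Student $t$. These works concern distances between mixtures and do not determine the volume (1.1). I know of no earlier result giving the growth of $\lambda$ in $H$ for an arbitrary component family.

## 2. Main Theorem

### 2.1 Overview of the Main Theorem

The densities span a separable closed subspace of $L^1$. Fix bounded functions $\psi_1,\psi_2,\dots$ that separate its points. Let $\mathcal R$ be the countable ring generated over $\mathbb Q$ by the coordinates and all derivatives, of order $\ge0$, of the $u_{\psi_l}$.

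**Definition 2.1 (Generic parameter).** The point $\theta_*$ is **generic** if no nonzero element of $\mathcal R$ vanishes there.

The other points lie in a countable union of proper analytic subsets, which has measure zero. From now on $\theta_*$ is generic.

Let $\mathbb K$ be the set of real analytic germs at $\theta_*$ that are algebraic over $\mathcal R$. Vector fields and differential operators have coefficients in $\mathbb K$ unless stated otherwise. Let $\mathcal I$ be the left ideal of operators $D$ with $D\tilde p=0$, or equivalently $DV=0$.

**Lemma 2.1.**

1. $\mathbb K$ is a field closed under differentiation. Evaluation at $\theta_*$ identifies it with a real closed subfield of $\mathbb R$.
2. In a real set defined by polynomial equations and finitely many inequalities over this subfield, the points with coordinates in $\mathbb K$ are dense.
3. Operators $D_1,\dots,D_l$ are linearly dependent over $\mathbb K$ modulo $\mathcal I$ if and only if the functions $D_i\tilde p(\cdot|\theta_*)$ are linearly dependent over $\mathbb R$.

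Thus $\mathcal I$ records the linear relations among the derivatives of $\tilde p$ at $\theta_*$. Positive mixing ratios can exploit the relations whose leading part has the form $X_0+\sum X_i^2$. The next definition specifies what "leading" means.

**Definition 2.2 (Admissible system).** A **diffusion** is a finite array of vector fields $X_i^{[s]}$, indexed by integers $i\ge0$ and real **labels** $s>0$. Missing entries are zero. Its operators are
$$R^{[s]}=X_0^{[s]}+\sum_{i\ge1}\ \sum_{a+b=s}X_i^{[a]}X_i^{[b]}.$$
For a finite set $\mathcal S$ of diffusions, define:

- $F_s$, the $\mathbb K$-span of the entries and their iterated brackets with total label at most $s$;
- $\mathcal D_{<s}$, the $\mathbb K$-span of the products $A_1\cdots A_l$ with $l\ge0$, $A_j\in F_{s_j}$ and $\sum s_j<s$.

We call $\mathcal S$ **admissible** if $\dim F_s=d$ for large $s$ and each of its diffusions satisfies
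$$R^{[s]}\in\mathcal I+\mathcal D_{<s}\qquad\text{for all }s<1.\tag{2.1}$$
Its **weights** are $v_j(\mathcal S)=\min\{s:\dim F_s\ge j\}$, for $j=1,\dots,d$.

The **trivial system** has the single diffusion $X_i^{[1/2]}=\partial_i$, $i=1,\dots,d$, and is admissible. A union of admissible systems is admissible.

**Definition 2.3 (Exponents).** The **exponents** of the family at $\theta_*$ are
$$w_j=\inf_{\mathcal S\text{ admissible}}v_j(\mathcal S),\qquad 0\le w_1\le\dots\le w_d\le\tfrac12 .$$
A vector field is **free** if, for every $s>0$, it lies in $F_s$ for some admissible system. Let $h(k)$ be the dimension of the span of the functions $A_1\cdots A_l\,\tilde p(\cdot|\theta_*)$ with $0\le l\le k$ and all $A_j$ free.

None of these quantities involves $H$ or $T$.

**Main Theorem 1 (Structure of the Kullback–Leibler divergence).** Let $\theta_*$ be generic.

1. The vector $w$ belongs to a finite subset of $\mathbb Q^d$ that depends only on $d$. Moreover $w_d\in\{0,1/2\}$, and $w_{j+1}\le2w_j$ whenever $j<d$ and $w_j>0$.
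2. There are analytic coordinates $\xi_1,\dots,\xi_d$ centered at $\theta_*$ such that, for all $H$ and $T$,
$$K\ \ge\ c\sum_{i=1}^H\ \sum_{j:\,w_j>0}|\xi_j(\theta_i)|^{2/w_j}\quad\text{near }O.\tag{2.2}$$
The constant $c>0$ and the neighborhood can be chosen locally uniformly in $T$.
3. For large $k$, the function $h(k)$ is a polynomial in $k$.

**Main Theorem 2 (Growth of the real log canonical threshold).** Let $\theta_*$ be generic. Put
$$\sigma=\tfrac12(w_1+\dots+w_d),$$
and let $g$ be the degree of the polynomial in Main Theorem 1(3). Then $g\le d-1$, and there is a constant $C$ such that, for every $H$ and every mixing ratio,
$$0\ \le\ \lambda-\sigma H\ \le\ C\,H^{g/(g+1)}.\tag{2.3}$$
If $g\ge1$ and $H\ge C$, then also
$$\lambda-\sigma H\ \ge\ C^{-1}H^{g/(g+1)}.\tag{2.4}$$

**Remark 2.1.** At a generic parameter, every family falls into one of two classes. Either $\lambda\ge H/4$ for all $H$, or $\lambda=O(H^{1-1/d})$. Binomial components attain the slope $1/4$, and von Mises–Fisher components attain the exponent $1-1/d$.

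**Remark 2.2.** In [9], a parameter that first appears at order $m$ contributes $1/m$ to $2\lambda$. Here the $j$-th coordinate of each component contributes $w_j$. The difference is that $w_j$ accounts for all cancellations between components.

The following example shows that exponents other than $0$ and $1/2$ occur.

**Example 2.1.** On $[0,1]^2$, let
$$\tilde p(x|a)=\exp(a_1x_1+a_2x_1^2+a_3x_1x_2+a_4x_1x_2^2)/Z(a).$$
Include the four statistics among the $\psi_l$, so that $m_j=\partial_j\log Z$ lies in $\mathbb K$. The ideal $\mathcal I$ contains
$$\partial_1^2+2m_1\partial_1-\partial_2,\qquad \partial_3^2-\partial_1\partial_4+2m_3\partial_3-m_1\partial_4-m_4\partial_1 .$$
For small $\eta>0$, add two diffusions to the trivial system. The first has $X_1^{[\eta]}=\partial_1$ and $X_0^{[2\eta]}=2m_1\partial_1-\partial_2$. The second has $X_1^{[1/4+\eta]}=\partial_3$. The result is admissible, because $\partial_1\partial_4$ has total label $1/2+\eta<1/2+2\eta$. Hence $w\le(0,0,1/4,1/2)$.

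Now measure $a$ from its true value and expand $\tilde p/q$ in powers of $x$. The sum of the coefficients of $x_1^2x_2^4$ and $x_1^4x_2^4$ belongs to $\bar V$ (see the proof of Lemma 1.1). Up to a positive factor it is
$$\tfrac12a_4^2+\tfrac1{24}a_3^4+\tfrac12a_1a_3^2a_4+\tfrac14(a_1^2+2a_2)a_4^2\ \asymp\ a_3^4+a_4^2 .$$
Lemma 1.1 gives $\lambda\ge3H/8$, so $w=(0,0,1/4,1/2)$ by (2.3). The free fields are spanned by $\partial_1$ and $\partial_2$, and $h(k)=2k+1$. Therefore $\lambda-3H/8\asymp\sqrt H$ for large $H$.

### 2.2 Proof of Main Theorem 1

A **weighted frame** is a basis $Y_1,\dots,Y_d$ of the vector fields, with numbers $v_j\ge0$, such that
$$[Y_a,Y_b]\in\operatorname{span}\{Y_c:v_c\le v_a+v_b\}.$$
It defines $F_s=\operatorname{span}\{Y_j:v_j\le s\}$, and hence $\mathcal D_{<s}$ as before. Every admissible system has an **adapted frame**, meaning a weighted frame with the same spaces $F_s$.

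We use the coordinates $\theta=\exp(\sum\xi_jY_j)\theta_*$ and give $\xi^\alpha$ the degree $\alpha\cdot v$. The **order** of a germ is the least degree in its Taylor series. Its **initial form** is the part of that degree.

The next lemma is the usual nilpotent approximation [14], with real weights. Its proof is in the Appendix.

**Lemma 2.2.**

1. $\mathcal D_{<s}$ is spanned by the monomials $Y^\alpha$ with $\alpha\cdot v<s$. The factors may be put in any fixed order, or symmetrized.
2. A germ $u$ has order at least $s$ if and only if $Du(\theta_*)=0$ for all $D\in\mathcal D_{<s}$.
3. Suppose all $v_j>0$. A field $A\in F_s$ lowers order by at most $s$, and its part $\hat A$ of degree $-s$ is a real polynomial vector field. Taking these parts respects brackets. Each $\partial/\partial\xi_j$ is a polynomial combination of $\hat Y_1,\dots,\hat Y_d$.

**Proposition 2.1.** Put $w_{d+1}=1$. If $j\le d$ and $w_j>0$, then $w_{j+1}\le2w_j$. In particular, every positive exponent is at least $2^{-d}$.

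*Proof.* Suppose that $2w_j<w_{j+1}$. Choose an admissible $\mathcal S$ for which $b=v_j(\mathcal S)$ satisfies $2b<w_{j+1}$. Then $2b<1$ and $F_{2b}=F_b$.

Delete all entries with label greater than $b$. For $s\le2b$, this changes neither $F_s$ nor $\mathcal D_{<s}$. A deleted entry with label at most $2b$ lies in $F_b$, so $R^{[s]}$ changes by an element of $\mathcal D_{<s}$. For $s>2b$, the new $R^{[s]}$ is zero.

The reduced system therefore satisfies (2.1) for every $s$. This property survives when all labels are multiplied by any $\tau>0$. Adding the trivial system gives an admissible system with $v_j\le\tau b$. Hence $w_j=0$. ∎

**Proposition 2.2.** There are a basis $Y$ and positive weights $v\ge w$ with the following properties.

1. For $0<\tau\le1$, the basis $Y$ with weights $(1-\tau)w+\tau v$ is an adapted frame of an admissible system.
2. $Y$ with weights $w$ is a weighted frame. Its spaces $F_s^*$ contain the spaces $F_s$ of every admissible system.

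Furthermore, $w$ lies in a finite subset of $\mathbb Q^d$ depending only on $d$.

*Proof.* Let $\mathcal L$ consist of the constant function $1$ and the functions $y\mapsto\alpha\cdot y$ with $\alpha\in\mathbb Z_{\ge0}^d$ and $|\alpha|\le2^d$.

By taking unions, all the infima $w_j$ can be approached at once. Choose an admissible $\mathcal S$ whose weights $v$ are so close to $w$ that every strict inequality between members of $\mathcal L$ at $w$ also holds at $v$. Let $Y$ be an adapted frame, and define the polyhedron
$$\Pi=\{y:\ y_j=0\text{ if }w_j=0;\quad \ell(y)\le\ell'(y)\text{ for all }\ell,\ell'\in\mathcal L\text{ with }\ell(v)\le\ell'(v)\}.$$
It contains $w$. Fix $y\in\Pi$ and $0<\tau\le1$, and put $v'=(1-\tau)y+\tau v$. The members of $\mathcal L$ are ordered in the same way at $v'$ as at $v$, including ties. In particular, $(Y,v')$ is a weighted frame with positive weights.

*A system with weights $v'$.* Expand each entry $X_i^{[s]}$ of $\mathcal S$ in the basis $Y$, and keep only the terms with $v_j=s$. Give the result the label $v_j'$. Call the new system $\mathcal S'$.

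Clearly $F_s(\mathcal S')\subset\operatorname{span}\{Y_j:v'_j\le s\}$. Conversely, $Y_j$ is a combination of new entries of label $v_j'$, fields $Y_l$ with $v_l<v_j$, and brackets $[Y_a,Y_b]$ with $v_a+v_b\le v_j$. Induction on $v_j$ gives $Y_j\in F_{v'_j}(\mathcal S')$. So $(Y,v')$ is adapted to $\mathcal S'$.

*Admissibility.* A nonzero operator of $\mathcal S'$ has label $\ell(v')$, where $\ell$ is a coordinate or a sum of two coordinates. Suppose $\ell(v')<1$, so that $\ell(v)<1$. The operator differs from $R^{[\ell(v)]}$ by an element of $\mathcal D_{<\ell(v)}(\mathcal S)$. Modulo $\mathcal I$, it is therefore a combination of monomials $Y^\alpha$ with $\alpha\cdot v<\ell(v)$.

Let $\alpha_+$ be the part of such an $\alpha$ on the indices with $w_j>0$. Proposition 2.1 gives $|\alpha_+|<2^d$. Hence $\alpha\cdot y=\alpha_+\cdot y\le\ell(y)$, and so $\alpha\cdot v'<\ell(v')$. This proves (2.1) for $\mathcal S'$. Taking $y=w$ proves (1).

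*Rationality.* Admissibility gives $v'\ge w$. Letting $\tau\to0$ shows that $y\ge w$ for all $y\in\Pi$. Thus $w$ is a vertex of $\Pi$, and $\Pi$ is one of finitely many rational polyhedra determined by $d$.

*Proof of (2).* The bracket condition holds because $w\in\Pi$. Given $s$, choose $s'>s$ such that no exponent lies in $(s,s']$. For small $\tau$, the system in (1) has $F_{s'}\supset F_s^*$. Its union with any admissible system satisfies
$$\dim F_{s'}\le\#\{j:w_j\le s'\}=\dim F_s^*.$$
So the union has $F_{s'}=F_s^*$, which proves the inclusion. ∎

Let $\xi$ be the coordinates of this frame $Y$. We next show that any cancellation along an arc produces a diffusion. The shift of labels in the proof imitates the scaling in the central limit theorem on nilpotent groups [5].

**Proposition 2.3.** Let $\theta_i(t)$ and $T_i(t)$ be real analytic arcs with $\theta_i(0)=\theta_*$ and $T_i(0)>0$. Suppose that $\Psi_u=O(t^L)$ along them for all $u\in V$, where $L$ is a positive integer. Then
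$$\xi_a(\theta_i(t))=O(|t|^{Lw_a})\qquad\text{for all }a,i.$$

*Proof.* The hypothesis is a system of polynomial equations over $\mathbb K$ in the Taylor coefficients of the arcs of order less than $L$. The conclusion is a closed condition on those coefficients. By Lemma 2.1(2), we may assume that they lie in $\mathbb K$.

Regarding the coefficients as germs, we obtain arcs $\gamma_i(\theta,t)=\theta+O(t)$ through every $\theta$ near $\theta_*$, and these satisfy the same equations. Modulo $t^L$, the operator $u\mapsto u\circ\gamma_i$ is multiplicative and reduces to the identity at $t=0$. Its logarithm is therefore a derivation $\sum_{0<j<L}t^jA_{ij}$, where the $A_{ij}$ are vector fields over $\mathbb K$. The hypothesis says that, for $j<L$, the coefficient of $t^j$ in
$$\sum_iT_i(t)\Big\{\exp\Big(\sum_lt^lA_{il}\Big)-1\Big\}\tag{2.5}$$
belongs to $\mathcal I$.

For $0<\delta<1/(2L)$ put
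$$r_j=\frac{j/L-\delta}{1-2\delta},\qquad s_j=\frac{j/L-2\delta}{1-2\delta}.$$
Then $r_a+r_b=s_{a+b}$, and $s_j<1$ exactly when $j<L$. Define a diffusion by
$$X_i^{[r_j]}=\sqrt{T_i(0)/2}\;A_{ij}\quad(i\ge1),\qquad X_0^{[s_j]}=\sum_iT_i(0)A_{ij}.$$
The coefficient of $t^j$ in (2.5) is $R^{[s_j]}$ plus terms of two kinds: products of at least three fields, and terms containing a higher coefficient of some $T_i(t)$. Both kinds have total label less than $s_j$. Together with the trivial system, this diffusion is therefore admissible.

Proposition 2.2(2) gives $A_{ij}\in F^*_{r_j}$. Letting $\delta\to0$ gives $A_{ij}\in F^*_{j/L}$. For $j<L$, the coefficient of $t^j$ in $\xi_a(\theta_i(t))$ is thus $D\xi_a(\theta_*)$, where $D$ has total weight at most $j/L$ in the frame $(Y,w)$. By Lemma 2.2(2), it vanishes when $j/L<w_a$. ∎

**Proof of Main Theorem 1.** Part (1) follows from Propositions 2.1 and 2.2.

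For (2), write a positive exponent as $w_a=b/e$ with positive integers $b,e$, and let $T$ vary near a given value $T^0$. Suppose that no bound $\xi_a(\theta_i)^{2e}\le CK_0^b$ holds near $(O,T^0)$. Then the semianalytic set
$$\{(\theta_1,\dots,\theta_H,T,\eta):\ \eta\,\xi_a(\theta_i)^{2e}>K_0^b\}$$
has $(O,T^0,0)$ in its closure. The curve selection lemma [13] gives an analytic arc that starts at this point and lies in the set for $t>0$. Along it, there is an integer $L$ such that $K_0=O(t^{2L})$ while $\xi_a(\theta_i)$ vanishes to order less than $Lw_a$. By Lemma 1.1, this contradicts Proposition 2.3.

For (3), let $d_0$ be the number of zero exponents. By Proposition 2.2, the free fields form the space
$$F_0^*=\operatorname{span}\{Y_1,\dots,Y_{d_0}\},$$
which is closed under brackets. Let $\mathcal E_k$ be the span of the products of at most $k$ free fields. Lemma 2.1(3) gives $h(k)=\dim\mathcal E_k/(\mathcal E_k\cap\mathcal I)$. The principal symbols of the operators in the spaces $\mathcal E_k\cap\mathcal I$ span a homogeneous ideal of a polynomial ring in $d_0$ variables. The Hilbert function of the quotient is $h(k)-h(k-1)$. Hence $h$ is eventually a polynomial of degree $g\le d_0$, and $g<d_0$ if this ideal is nonzero. ∎

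### 2.3 Proof of Main Theorem 2

The upper bound requires many parameters at which the components cancel, for a mixing ratio that we are not free to choose. The following lemma supplies them. Its first step is an algebraic form of an argument of Bony [3].

**Lemma 2.3.** Let $\phi:\mathbb R^d\to\mathbb R^N$ be a polynomial map with $\phi(0)=0$ and linearly independent components. Suppose that $\phi$ is annihilated by a family of operators $R=X_0+\sum_{l\ge1}X_l^2$ with real polynomial vector fields. Suppose also that each coordinate field is a polynomial combination of these fields and their iterated brackets. For any $T_i>0$, put
$$P(z_1,\dots,z_H)=\sum_{i=1}^HT_i\phi(z_i).$$
If $H\ge(d+1)N$, then every nonempty fiber of $P$ contains a point at which $dP$ is surjective.

*Proof.* We may assume $N\ge1$.

*Step 1: barriers.* Let $M\subset\mathbb R^d$ be a nonempty semialgebraic set with empty interior, and let $J$ be the ideal of polynomials vanishing on it. Then $J$ is nonzero and proper. We claim that $Rf$ is negative somewhere on $M$, for some $f\in J$ and some $R$ in the family.

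Otherwise $RJ\subset J$ for every $R$. The identity
$$R(f^2)=2fRf+2\sum_{l\ge1}(X_lf)^2$$
gives $X_lJ\subset J$ for $l\ge1$, and then $X_0J\subset J$. So $J$ is closed under all partial derivatives and contains a nonzero constant. This is a contradiction.

*Step 2: one component can move freely.* Let $H>N$, and let $Z=P^{-1}(y)$ be nonempty. We claim that some projection of $Z$ to a factor $\mathbb R^d$ has nonempty interior.

Suppose not. Apply Step 1 to the first projection, obtaining $f_1$ and $R_1$, and keep the part of $Z$ on which $R_1f_1(z_1)<0$. Repeat with the second projection of this part, and so on. We obtain a nonempty relatively open set $Z'\subset Z$ on which
$$f_i(z_i)=0,\qquad R_if_i(z_i)<0\qquad(i=1,\dots,H).$$

Fix $z^0\in Z'$ and put $\tilde f_i=f_i+\eta|\cdot-z_i^0|^2$. Choose $\eta>0$ and a closed ball $B$ about $z^0$ so small that $B\cap Z\subset Z'$ and $R_i\tilde f_i(z_i)<0$ on $B$. As $\kappa\to\infty$, the minimizers on $B$ of
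$$\sum_iT_i\tilde f_i(z_i)+\kappa|P(z)-y|^2$$
converge to $z^0$. Take an interior minimizer $z$, and put $u=2\kappa\langle P(z)-y,\phi\rangle$. Then $\nabla(\tilde f_i+u)(z_i)=0$ for each $i$, and
$$\bigoplus_iT_i\nabla^2(\tilde f_i+u)(z_i)+2\kappa\,dP^{\top}dP\ \succeq\ 0.\tag{2.6}$$

At the critical point $z_i$, the number $R_i(\tilde f_i+u)=R_i\tilde f_i<0$ is a sum of values of the Hessian quadratic form. So each of the $H$ blocks in (2.6) has a negative direction. These directions span a space of dimension $H>N$, which meets $\ker dP$ nontrivially. This contradicts (2.6).

*Step 3: dimension count.* Fixing one $z_i$ leaves a fiber of the same kind with $H-1$ components. By Step 2 and induction, every nonempty fiber has dimension at least $d(H-N)$.

If $dP$ is not surjective at $z$, there is a unit vector $e$ such that every $z_i$ is a critical point of the nonconstant polynomial $e\cdot\phi$. Such points $z$ form a set of dimension at most $N-1+(d-1)H$. This is less than $d(H-N)$ when $H\ge(d+1)N$. ∎

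**Proposition 2.4.** Let $\mathcal S$ be admissible with weights $v$, and put $N+1=\dim\mathcal D_{<1}/(\mathcal D_{<1}\cap\mathcal I)$. If $H\ge(d+1)N$, then
$$2\lambda\le H\sum_jv_j+N.$$

*Proof.* Use the coordinates of an adapted frame. By Lemmas 2.1(3) and 2.2(2), the functions in $V$ that vanish at $\theta_*$, taken modulo those of order at least $1$, form a space of dimension $N$. Choose a basis $u_1,\dots,u_N$ with linearly independent initial forms $\phi_l$, of degrees $s_l\in(0,1)$.

Consider a diffusion of $\mathcal S$. For $s<1$, condition (2.1) shows that $R^{[s]}u_l$ has order greater than $s_l-s$. Hence the part $\hat R^{[s]}$ of degree $-s$ annihilates $\phi_l$. For $s\ge1$ this also holds, because $s>s_l$. So for every $\kappa>0$, the map $\phi$ is annihilated by
$$\sum_s\kappa^s\hat R^{[s]}=\sum_s\kappa^s\hat X_0^{[s]}+\sum_{i\ge1}\Big(\sum_s\kappa^s\hat X_i^{[s]}\Big)^2 .$$
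As $\kappa$ and the diffusion vary, the fields on the right span all the $\hat X_i^{[s]}$. The Lie algebra they generate contains every $\hat Y_j$. By Lemmas 2.2(3) and 2.3, the map $P=\sum T_i\phi(z_i)$ has a zero $z^0$ at which $dP$ is surjective.

Substitute $\xi_j(\theta_i)=\varepsilon^{v_j}z_{ij}$. As $\varepsilon\to0$, the map $(\varepsilon^{-s_l}\Psi_{u_l})_l$ converges to $P$ in $C^1$ near $z^0$. By the implicit function theorem, its norm is at most $\varepsilon$ on a bounded set of points $z$ of volume at least $c\varepsilon^N$.

Each $u\in V$ is a combination of $1,u_1,\dots,u_N$ and a function of order at least $1$. Thus $\Psi_u=O(\varepsilon)$ on this set, and Lemma 1.1 gives $K=O(\varepsilon^2)$ there. The substitution multiplies volume by $\varepsilon^{H\sum v_j}$, so the claim follows from (1.1). ∎

**Proof of Main Theorem 2.**

*Upper bound.* For a large integer $k$, use Proposition 2.2(1) with $\tau=1/(kv_1)$. The resulting weights are all at least $1/k$. Those with index above $d_0$ are at least $2^{-d}$. Their sum is at most $2\sigma+C/k$.

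Hence $\mathcal D_{<1}$ lies in the span of the operators $Y^\beta E$ with $|\beta|<2^d$ and $E\in\mathcal E_k$. Since $\mathcal I$ is a left ideal, the Leibniz rule allows us to restrict $E$ to a basis of $\mathcal E_k$ modulo $\mathcal I$. It follows that $N\le Ch(k)\le C'k^g$. Proposition 2.4 gives
$$2\lambda\le2\sigma H+CH/k+C'k^g\qquad\text{if }H\ge(d+1)C'k^g .$$
For large $H$, take $k=\lceil H^{1/(g+1)}\rceil$. For bounded $H$, use $\lambda\le dH/2$. None of the constants depends on $T$.

*Lower bound.* Write $\xi=(\xi',\xi'')$, where $\xi'$ consists of the first $d_0$ coordinates. By (2.2), the condition $K\le\varepsilon^2$ confines $(\xi''(\theta_1),\dots,\xi''(\theta_H))$ to a set of volume $O(\varepsilon^{2\sigma H})$. This proves $\lambda\ge\sigma H$.

Now let $g\ge1$ and $N=h(k)-1$. Choose $u=(u_1,\dots,u_N)$ in $V$ whose arrays of $\xi'$-derivatives of orders $1,\dots,k$ at $0$ are linearly independent. There is a neighborhood of $0$ such that, for each unit vector $e$, one of these derivatives of $e\cdot u$ is at least $c>0$ in absolute value throughout the neighborhood.

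We use the van der Corput estimate [16, Chapter VIII, Proposition 5]. It states that if a derivative of order $l\ge1$ of a phase $f$ is bounded away from zero on the support of a smooth cutoff $\chi$, then $\int e^{\mathrm{i}rf}\chi=O(r^{-1/l})$, uniformly for $f$ bounded in $C^{l+1}$. Thus
$$\Big|\int e^{\mathrm{i}\,\eta\cdot u(\xi',\xi'')}\chi(\xi')\,d\xi'\Big|\le C(1+|\eta|)^{-1/k},$$
uniformly for small $\xi''$. Here we take $\chi\ge0$, with $\chi=1$ near $0$.

Fix all the $\xi''(\theta_i)$, and push the measure $\prod_i\chi(\xi'(\theta_i))\,d\xi'(\theta_i)$ forward by $(\Psi_{u_l})_l$. The Fourier transform of the image is $O((1+|\eta|)^{-H/k})$. If $H>kN$, this is integrable, so the image has a uniformly bounded density. Therefore $\operatorname{Vol}\{K\le\varepsilon^2\}=O(\varepsilon^{2\sigma H+N})$, and
$$2\lambda\ge2\sigma H+h(k)-1\qquad\text{if }H\ge kh(k).$$
Taking $k=\lfloor cH^{1/(g+1)}\rfloor$ with $c$ small proves (2.4).

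*The bound on $g$.* By the proof of Main Theorem 1(3), $g=d$ would force $d_0=d$ and $\mathcal I=0$. Then $|\theta-\theta_*|^2\in\bar V$, so $\lambda\ge dH/4$ by Lemma 1.1. This contradicts (2.3) with $\sigma=0$. ∎

## 3. Conditions for Applying the Main Theorems

### 3.1 A Test Using Second Derivatives

A **diffusion relation** is an identity
$$\sum_{j,l}a_{jl}\,\partial_j\partial_l\tilde p(\cdot|\theta_*)=\sum_jb_j\,\partial_j\tilde p(\cdot|\theta_*),$$
where $a$ is positive semidefinite and $(a,b)\ne0$. Its **rank** is the rank of $a$.

**Proposition 3.1.** Let $\theta_*$ be generic.

1. If there is no diffusion relation, then all $w_j=1/2$, and $\lambda=d(H+1)/4$ with multiplicity $1$.
2. If there is a diffusion relation of rank $r$, then at least $\max(r,1)$ exponents vanish.

*Proof.* (1) The first derivatives of $\tilde p$ are independent, so members of $V$ have arbitrary gradients at $\theta_*$. Consider the Hessians of the members whose gradient is zero. Their orthogonal complement contains no nonzero positive semidefinite matrix. By separation, one of these Hessians is positive definite. Lemma 1.1 now gives
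$$K\asymp\Big|\sum_iT_i(\theta_i-\theta_*)\Big|^2+\sum_i|\theta_i-\theta_*|^4 .$$
Hence $\lambda=d/2+d(H-1)/4$ and $\mathfrak m=1$. By (2.3), all exponents equal $1/2$.

(2) By Lemma 2.1, there is a relation of the same rank over $\mathbb K$. It can be written as $X_0+\sum_{i=1}^rX_i^2\in\mathcal I$, with $X_1,\dots,X_r$ independent. Give $X_1,\dots,X_r$ the label $s$ and $X_0$ the label $2s$. Add the trivial system and let $s\to0$. ∎

Case (1) is the semi-regular situation of [9] with $m=2$. So, at a generic parameter, the resulting formula $d(H+1)/4$ holds for all $H$ exactly when there is no diffusion relation.

### 3.2 Unknown Mixing Ratios and Several True Components

**Proposition 3.2.** Main Theorem 2 also holds when $T$ is a parameter, for the threshold at any point $(O,T^0)$ with all $T_i^0>0$.

*Proof.* The volume estimates in the proof of the lower bound are uniform for $T$ near $T^0$. In Proposition 2.4, the point $(z^0,T^0)$ is a regular zero of $P$ as a function of $(z,T)$, so the same argument applies. ∎

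**Proposition 3.3.** Let $q=\sum_l\pi_l\tilde p(\cdot|\theta_*^l)$, with all $\theta_*^l$ generic. Suppose that the spaces spanned by the derivatives of order $\ge0$ of $\tilde p$ at the different points $\theta_*^l$ are linearly independent. Take a constant mixing ratio and a realizing parameter at which $H_l$ components equal $\theta_*^l$. Then the threshold there is $\sum_l\lambda_l$, where $\lambda_l$ satisfies Main Theorem 2 for $(\theta_*^l,H_l)$.

*Proof.* Let $K_l$ and $\Psi_u^l$ refer to the $l$-th group, with its mixing ratio normalized. Convexity gives $K\le\sum\pi_lK_l$.

Let $J$ be the ideal generated by the functions $\sum_l\pi_l\Psi_u^l$, $u\in V$. By Pinsker's inequality, each element of $J$ is $O(\sqrt K)$. By independence, we can match a given $u\in V$ to any finite order at $\theta_*^l$ by a member of $V$ that vanishes to that order at the other true points. Krull's intersection theorem gives $\Psi_u^l\in J$. Hence $K\asymp\sum K_l$. Thresholds add for sums in separate variables [17, Chapter 7]. ∎

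**Remark 3.1.** Genericity cannot be dropped. For the family $N(\theta^3,1)$ at $\theta_*=0$, we have $K\asymp(\sum T_i\theta_i^3)^2+\sum\theta_i^{12}$, and the slope is $1/12$. On the other hand, if a group of transformations of the data acts transitively on the family, the conclusions about $\lambda$ hold at every parameter. This covers location–scale families.

## 4. Examples on the Derivation of the Learning Coefficient

### 4.1 Components with Two Parameters

**Theorem 4.1.** Let $d=2$, and suppose that the densities $\tilde p(\cdot|\theta)$, $\theta\in U$, are linearly independent. Let $\theta_*$ be generic and $H\ge2$. Exactly one row of the following table applies, and it holds for every mixing ratio. The minima are over integers $m\ge1$.

| Diffusion relation | $\lambda$ | Multiplicity |
|---|---|---|
| none | $\dfrac{H+1}2$ | $1$ |
| rank $2$ | $\min_m\Big\{\dfrac Hm+\dfrac{m-1}2\Big\}$ | $2$ if $H$ is a triangular number, otherwise $1$ |
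| rank $1$ | $\min_m\Big\{\dfrac{3H}{2m}+\dfrac{m-1}4\Big\}$ | $2$ if $3H$ is a triangular number, otherwise $1$ |

The last two formulas have the shape of the counting rule that gives the upper bounds in [11].

*Proof.* The first row is Proposition 3.1(1). Suppose that a diffusion relation exists, and take one over $\mathbb K$.

*Step 1: initial forms.* For a nonzero vector field $A$, the operators $1,A,A^2,\dots$ are independent modulo $\mathcal I$. Otherwise the densities along an integral curve of $A$ would solve a linear ordinary differential equation and span a finite-dimensional space. In particular, the rank of the relation is not $0$.

If the rank is $2$, the symbol of the relation is an irreducible quadratic form. The ideal of symbols of $\mathcal I$ has infinite codimension, so it is generated by this form. This excludes relations of rank $1$. It also shows that, for ordinary degree, the initial forms of $V$ of each degree $j\ge1$ form a space of dimension $2$. They are harmonic in suitable linear coordinates. They are therefore spanned by the real and imaginary parts of $\phi_j=z^j$, where $z=\xi_1+\mathrm{i}\xi_2$. In this case put $(Q,\nu)=(2,2)$.

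If the rank is $1$, the relation is $Y_1^2-2Y_2\in\mathcal I$, and $Y_1,Y_2$ are independent. Give them the weights $1,2$, and call the coordinates of this frame $(\mu,v)$. Then $\hat Y_2=\partial_v$. Also $\hat Y_1=\partial_\mu$, because $Y_1=\partial_\mu$ on the $\mu$-axis. So initial forms solve the heat equation. In degree $j$ they are multiples of the polynomial $\phi_j$ defined by
$$e^{\mu t+vt^2/2}=\sum_j\phi_j(\mu,v)\,t^j/j!.$$
Every $\phi_j$ occurs, because the powers of $Y_1$ are independent modulo $\mathcal I$. In this case put $(Q,\nu)=(3,1)$.

In both cases, let $P_j=\sum_iT_i\phi_j(\xi(\theta_i))$ and $Z_k=\{P_1=\dots=P_k=0\}\subset\mathbb R^{2H}$. We prove three facts.

- **(a)** $Z_k=\{0\}$ for large $k$.
- **(b)** $(P_1,\dots,P_k)$ is a submersion at every nonzero point of $Z_k$.
- **(c)** $Z_k\neq\{0\}$ whenever $\nu k(k+1)/2\le QH$.

*Step 2: rank 2.* By the Vandermonde determinant and the positivity of the $T_i$, a nonzero point of $Z_k$ has more than $k$ distinct nonzero values $z_i$. This gives (a). It also shows that the complex Jacobian $(jT_iz_i^{j-1})$ has rank $k$, which is (b). In (c) we have $k<H$, so the $k$ homogeneous complex equations have a nonzero solution.

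*Step 3: rank 1.* Take a nonzero point of $Z_k$ with $r$ distinct pairs $(\mu_i,v_i)$. We first argue as in [19]. After scaling, $|v_i|<1$, and the nonzero function
$$\sum_iT_iN(\mu_i,1+v_i)-N(0,1)$$
has vanishing moments of orders $0,\dots,k$. It therefore changes sign at least $k+1$ times. A nontrivial combination of $r+1$ normal densities with distinct variances has at most $2r$ zeros [8, Proposition 7]. By perturbation, the same bound holds for sign changes when variances coincide. Hence $2r\ge k+1$, which gives (a).

Suppose that (b) fails at this point. Then all the pairs are critical points of a nonzero combination $u$ of $\phi_1,\dots,\phi_k$. They are multiple zeros in $\mu$ of $f=\partial_\mu u$, since $\partial_\mu f=2\partial_vu$. The polynomial $f$ has degree at most $k-1$ in $\mu$, with a constant nonzero leading coefficient.

At a zero of multiplicity $j\ge2$, the initial form of $f$ is a multiple of $\phi_j$. Now $\phi_j(\cdot,-1)$ is a Hermite polynomial, and $\phi_j(\cdot,1)$ has simple purely imaginary roots. So, as $v$ increases through such a zero, $j$ simple real roots are replaced by at most one. The number of real roots changes in no other way. Hence $2r\le k-1$, a contradiction. This proves (b).

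In (c) we have $k\le\max(H,3)$. Taking all $\mu_i=0$ and $\sum T_iv_i=0$ shows that $Z_3\ne\{0\}$. Suppose that $Z_{k-1}\ne\{0\}=Z_k$ for some $4\le k\le H$.

By (b), $Z_{k-1}\setminus\{0\}$ is a manifold of dimension $2H-k+1>H$, so the $\mu_i$ do not all vanish identically on it. By homogeneity, $|P_k|-\sum T_i\mu_i^2$ attains a negative minimum on this manifold. Lagrange multipliers give a combination $u$ of the $\phi_j$ such that each $(\mu_i,v_i)$ is a critical point of $u-\mu^2$. At these points $\partial_\mu^2u=2\partial_vu=0$. The Hessian of the Lagrangian is thus negative definite on the $H$-dimensional space of $\mu$-directions. But it is nonnegative on the tangent space, which has codimension $k-1<H$. This contradiction proves (c).

*Step 4: one weighted blow-up.* Write a point of $\mathbb R^{2H}$ as the weighted dilation, by $\rho>0$, of a point $\omega$ of the unit sphere. The volume element is comparable to $\rho^{QH-1}d\rho\,d\omega$.

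Choose $u_j$ with initial form $\phi_j$ and with real and imaginary parts in $V$. Put $y_j=\rho^{-j}\Psi_{u_j}\in\mathbb R^\nu$. By (a), each $\omega$ lies in $Z_{k-1}\setminus Z_k$ for some $k$. By (b), the functions $\rho,y_1,\dots,y_{k-1}$ are part of a coordinate system near $(0,\omega)$. There
$$K\asymp\sum_{j<k}\rho^{2j}|y_j|^2+\rho^{2k}.$$
Integrating over the $y_j$ and setting $\rho=\varepsilon^s$, we find that this chart contributes to (1.1) an amount comparable to
$$\log(1/\varepsilon)\int_{1/k}^\infty\varepsilon^{\Lambda(s)}ds,\qquad \Lambda(s)=QHs+\nu\sum_{j\ge1}(1-js)_+ .$$

The function $\Lambda$ is convex, with slope $QH-\nu m(m+1)/2$ on $[1/(m+1),1/m]$. By (c), the range of integration for some chart contains all its minimizers. Therefore
$$2\lambda=\min_m\Lambda(1/m)=\min_m\Big\{\frac{QH}m+\frac{\nu(m-1)}2\Big\}.$$
The multiplicity is $2$ if one of the slopes is zero, and $1$ otherwise. ∎

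**Remark 4.1.** The second row applies to Cauchy and Student $t$ location–scale mixtures and to von Mises mixtures, so these have $\lambda\sim\sqrt{2H}$. The required relations are verified in Section 4.2. Distinct Student densities are linearly independent because they have distinct complex singularities. For von Mises densities, see [6]. The third row applies to normal location–scale mixtures.

### 4.2 Components with More Parameters

The estimates in this subsection are for large $H$ and are uniform in the mixing ratio.

**Example 4.1 (von Mises–Fisher).** Let $\tilde p\propto e^{\theta\cdot x}$ on the unit sphere of $\mathbb R^d$, $d\ge2$. The identity $|x|^2=1$ gives a diffusion relation of rank $d$, so $\sigma=0$. The number $h(k)$ is the dimension of the polynomials of degree at most $k$ on the sphere, so $g=d-1$. At generic $\theta_*$,
$$\lambda\asymp H^{1-1/d}.$$

**Example 4.2 (Multivariate Student $t$).** Fix the degrees of freedom, and let the location and the scale matrix in $\mathbb R^M$ be unknown. With $\tilde x=(1,x)$, the density is proportional to $(\tilde x^\top A\tilde x)^{-s}$. Here $s>0$ is fixed, and $A$ is positive definite and defined up to scale.

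Write $A=B^\top(I+\theta)B$ with $\theta$ symmetric and traceless, where $B^\top B$ is the true value. Put $y=B\tilde x/|B\tilde x|$. Then $\tilde p/q\propto(1+y^\top\theta y)^{-s}$. The traceless part of $yy^\top$ has constant norm, so at $\theta=0$ the Laplacian $\Delta_\theta\tilde p$ is a combination of $\tilde p$ and its first derivatives. Integrating over $x$ shows that the coefficient of $\tilde p$ is zero. This is a diffusion relation of full rank.

The derivatives of $\tilde p/q$ of order at most $k$ span the forms of degree $2k$ in $y$. So $h(k)=\binom{M+2k}{M}$, and at every true parameter
$$\lambda\asymp H^{M/(M+1)}.$$

**Example 4.3 (Regression with unknown variance).** Let $y\sim N(a+b\cdot x,\,v)$, where $x$ has a known density on a bounded open subset of $\mathbb R^M$. The relation $\partial_a^2-2\partial_v\in\mathcal I$ shows that $\partial_a$ and $\partial_v$ are free.

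Test functions $\psi(x)y$ and $\psi(x)y^2$ show that $b$ and $|b|^2$ belong to $\bar V$. Hence $|b-b_*|^2\in\bar V$, and $\lambda\ge MH/4$. It follows that $w=(0,0,\tfrac12,\dots,\tfrac12)$ and $h(k)=2k+1$. At every true parameter,
$$\lambda-\frac{MH}4\asymp\sqrt H .$$
Only the regression coefficients $b$ contribute to the leading term.

## 5. Conclusion

For any analytic component family, the linear relations among the derivatives of one component determine exponents $w_1,\dots,w_d$ at almost every parameter. Main Theorem 1 shows that these exponents are rational, take finitely many values for each $d$, and control the Kullback–Leibler divergence. Main Theorem 2 derives from the same relations the leading term of the threshold and the order of the next term, uniformly in the mixing ratio. Theorem 4.1 gives exact values for two-parameter components.

Three questions remain open here. The results concern mixing ratios bounded away from zero, so they do not cover priors that allow components to empty. The constant in the second term is not determined for $d\ge3$. Finally, the finite set of slopes that actually occur for a given $d$ has not been listed.

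## Appendix A. Proofs of Lemmas 1.1, 2.1 and 2.2

**Proof of Lemma 1.1.** Work in the ring of analytic germs in $(\theta_1,\dots,\theta_H)$, or in $(\theta_1,\dots,\theta_H,T)$. It is Noetherian, so the ideal $J$ generated by all $\Psi_u$, $u\in V$, has finitely many generators $\Psi_{u_l}$. If $u\in\bar V$, then $\Psi_u$ lies in $J$ modulo every power of the maximal ideal. Krull's intersection theorem gives $\Psi_u\in J$.

Put $r=p/q$. Since $\Psi_{u_\psi}=\int\psi\,(r-1)\,q\,dx$, Pinsker's inequality gives $K_0\le CK$. In the other direction, with norms taken in the spaces $L^s(q)$,
$$K=\int(r-1-\log r)\,q\,dx\le\int\frac{(r-1)^2}{r}\,q\,dx\le\|r-1\|_4^2\,\|1/r\|_2 .$$
The last factor is bounded, by convexity and Assumption 1. It remains to show that $\|r-1\|_4\le C\sqrt{K_0}$.

On a finite-dimensional subspace of $L^4(q)$, every linear functional is integration against a bounded function. Therefore, applying any linear functional to the Taylor coefficients of $\tilde p/q$ gives an element of $\bar V$, provided the resulting series converges. In particular, for each $\psi\in L^{4/3}(q)$,
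$$\int\psi\,(r-1)\,q\,dx=O\big(\sqrt{K_0}\big).$$
Suppose that $\|r_m-1\|_4>m\sqrt{K_0}$ along a sequence converging to the base point. Then the vectors $m(r_m-1)/\|r_m-1\|_4$ are weakly bounded but unbounded in norm. This contradicts the uniform boundedness principle. ∎

**Proof of Lemma 2.1.** (1) By genericity, the ring of germs contains the fraction field of $\mathcal R$. Thus $\mathbb K$ is a domain that is algebraic over a field, so it is a field, and evaluation is injective on it. Differentiating a minimal polynomial shows that $\mathbb K$ is closed under derivatives.

A real number that is algebraic over the image of $\mathcal R$ is a simple root of its minimal polynomial. By the implicit function theorem, it is the value of an element of $\mathbb K$. So the image of $\mathbb K$ is algebraically closed in $\mathbb R$, and hence real closed.

(2) Finitely many of the equations suffice, by Hilbert's basis theorem. Apply the Tarski–Seidenberg transfer principle [2] to the intersection of the set with a rational ball.

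(3) The two conditions say that the matrix $(D_iu_{\psi_m})_{i,m}$, respectively its value at $\theta_*$, has rank less than $l$. Its minors lie in $\mathbb K$, so the two ranks agree. ∎

**Proof of Lemma 2.2.** (1) Moving a coefficient to the left, or exchanging two adjacent fields, changes a product by shorter products of no greater total weight. Induction on the length proves the claim.

(2) The Taylor series of $u$ is $\sum_l\frac1{l!}\big((\sum_j\xi_jY_j)^lu\big)(\theta_*)$, where the $\xi_j$ are treated as constants. The coefficient of $\xi^\alpha$ is therefore $Y^\alpha u(\theta_*)/\alpha!$, with $Y^\alpha$ symmetrized. Now apply (1).

(3) If $A\in F_s$, then $\mathcal D_{<r-s}A\subset\mathcal D_{<r}$. By (2), $A$ lowers order by at most $s$. So $A\xi_j$ has order at least $v_j-s$, and $A$ has no terms of degree below $-s$. Only finitely many monomials have a given degree, so $\hat A$ is polynomial. Comparing degrees gives the statement about brackets.

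Finally, $Y_j=\partial/\partial\xi_j$ at the origin. Hence $\hat Y_j$ is $\partial/\partial\xi_j$ plus a polynomial combination of the $\partial/\partial\xi_l$ with $v_l>v_j$. This triangular system has a polynomial inverse. ∎
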